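# Mistakes and Don't-Know Predictions without Finiteness or a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner may predict a label or answer "I don't know", and it is allowed at most $k$ mistakes. We determine how many don't-know answers it needs on $T$ examples that arrive in random order, or i.i.d. from an unknown distribution. For fixed $d$ and $k$, up to logarithmic factors, the answer is $T^{d/(k+1)}$ for the hardest classes of VC dimension $d$. It is $T^{\lfloor d/2\rfloor/(k+1)}$ for linear separators in $\mathbb R^d$, with no margin assumption. (Both bounds are capped at $T$.) One algorithm attains both.

We then show that in high dimension this trade-off is out of reach of efficient learners. With $\sqrt T$ don't-know answers, $O(d)$ mistakes suffice for linear separators. Under the subexponential Learning with Errors assumption, polynomial-time learners need $\Omega(d\log T/\log\log T)$ mistakes, nearly as many as if they had to predict on every example.

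## 1 Introduction

Sayedi, Zadimoghaddam and Blum [SZB10] joined the mistake-bound model [Lit88] and the KWIK model [LLW08] into one. Their learner may make $k$ mistakes, and it tries to answer "I don't know" ($\perp$) as seldom as possible. They showed that $(k+1)|H|^{1/(k+1)}$ such answers suffice for a finite class $H$. They also gave efficient algorithms for disjunctions and for linear separators with a margin. Demaine and Zadimoghaddam [DZ13] improved the bounds for disjunctions, and Zhang and Chaudhuri [ZC16] characterized the trade-off for adversarial sequences.

That theory leaves out most classes used in statistical learning, because an adversary who orders the examples defeats even thresholds on a line. We let the adversary choose the target and the examples, but not their order. We then ask the two questions of [SZB10]: what is the best trade-off, and can it be reached in polynomial time? There are three results.

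- **All VC classes.** If $H$ has VC dimension $d$, then $k$ mistakes and $O(d\,T^{d/(k+1)}\log^4T)$ don't-knows suffice. The exponent is optimal whenever it is at most 1 (Theorems 4 and 5).
- **Linear separators.** In $\mathbb R^d$ the optimal exponent is exactly $\min\{1,\lfloor d/2\rfloor/(k+1)\}$ (Theorem 7). The number $\lfloor d/2\rfloor$ comes from the upper bound theorem for polytopes.
- **Polynomial time.** Under subexponential LWE, an efficient learner of linear separators with $I$ don't-knows makes $\Omega(d\log(T/dI)/\log\log T)$ mistakes, once $d$ and $T/dI$ exceed a fixed power of $\log T$ (Theorem 11). This is nearly matched by spending all the don't-knows on the first $I$ examples. So the efficient trade-off of [SZB10] needs its margin assumption even on i.i.d. data, although the trade-off itself does not.

The two ends of the trade-off on stochastic data are well studied. Without $\perp$, the expected number of mistakes is $O(d\log T)$, and the logarithm is necessary [HLW94]. Without mistakes, we have reliable learning [RS88, EW10], where $o(T)$ don't-knows are possible only for classes of finite star number [Han16].

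The closest earlier result concerns *stochastic sequential covers* [WHGS23]. These are finite sets of online predictors which, with high probability, reproduce every labeling of the sequence by $H$. Wu and Szpankowski [WS26] construct covers of size $T^{O(d)}$. Running the algorithm of [SZB10] on such a cover already gives $(k+1)T^{O(d/(k+1))}$ don't-knows. This does not determine the exponent. For linear separators it cannot do so, since a cover has $\Omega(T^d)$ members. Our hardness result also shows that the $O(d\log T)$ logarithmic loss obtained from these covers cannot be reached efficiently (Corollary 12).

Abstention has also been studied when an adversary injects examples into an i.i.d. stream [GHMS23, BEG+26]. There, if the distribution is unknown, $T^{1-\alpha}$ abstentions can force $T^{\alpha}$ mistakes. Our algorithm follows the same pattern as the algorithms in those papers and in [SZB10]: it predicts only when a mistake would shrink a potential.

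We first define the model. Section 2 gives the general algorithm and the matching lower bound. Section 3 treats linear separators, first without and then with a limit on running time.

### 1.1 Model

Let $H$ be a class of functions $X\to\{+,-\}$, and let the horizon $T\ge3$ be known. An adversary fixes a target $h^*\in H$ and a list of $T$ examples. Repetitions are allowed and count as different elements. The list is presented in uniformly random order. On each example $x$ the algorithm answers $+$, $-$ or $\perp$, and then sees $h^*(x)$.

Let $I_H(k,T)$ be the least $I$ for which some algorithm, for every target and list, has probability at least $1/2$ of making at most $k$ mistakes and saying $\perp$ at most $I$ times.

An i.i.d. sample, conditioned on its multiset of values, is a list in random order. So our upper bounds hold for i.i.d. examples from any unknown distribution. Our lower bounds use i.i.d. examples and apply to randomized algorithms. In them we assume that the algorithm answers, within its time bound if it has one, even on inconsistent labels. This loses no generality. Throughout, $\ell=1+\ln T$.

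### 1.2 Infinite Classes

The following example shows what a single mistake can buy.

**Example 1** *Let $H$ be the halfplanes. Suppose that the examples are $T$ points on a circle and the target cuts off one of them. An algorithm that never errs must say $\perp$ until that point arrives, which takes about $T/2$ rounds. An algorithm that never says $\perp$ makes $\Omega(\log T)$ mistakes on some distribution, since $H$ contains the thresholds. By Theorem 7, one mistake and about $\sqrt T$ don't-knows suffice for every distribution. The same is true in $\mathbb R^3$. In $\mathbb R^4$, one mistake still leaves $\Omega(T)$ don't-knows.*

We use the *enumeration algorithm* of [LLW08]. It predicts only when all functions consistent with the past agree, so it never errs.

We also use two facts about a family $F$ of subsets of a set of size at most $T$. An *edge* of $F$ is a pair $(E,z)$ with $z\in E$, $E\in F$ and $E-z\in F$. If $F$ has VC dimension at most $d$, then $|F|\le(T+1)^d$ [Sau72], and $F$ has at most $d|F|$ edges [HLW94].

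## 2 The Trade-off for Classes of Finite VC Dimension

### 2.1 A General Algorithm

The algorithm of [SZB10] keeps a pool of functions and predicts when the minority is small. Our pool consists of the distinct labelings of the examples seen so far. Labelings that contradict the data remain in it, discounted as in Weighted Majority [LW94], because they record where the examples tend to fall. This pool can grow, and the main task is to bound its total growth.

For a labeled example $z$, let $\bar z$ be the same example with the opposite label. For sets $A,S$ of labeled examples and a discount $\lambda\in(0,1/e]$, define

$$F(A,S)=\big\{\{z\in S: h\text{ errs on }z\}\ :\ h\in H,\ h\text{ is correct on }A\big\},\qquad Z(A,S)=\sum_{E\in F(A,S)}\lambda^{|E|}.$$

Each error set $E$ is counted once, however many functions produce it. We call $\lambda^{|E|}$ its *weight*. If all labels are correct, then $\emptyset\in F(A,S)$, so $Z(A,S)\ge1$. Let $Q(A,S)$ be the sum of $\lambda^{|E|}$ over the edges $(E,z)$ of $F(A,S)$.

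**Algorithm 1** *Learning in Random Order with at most $k$ Mistakes*

*The parameters are $\lambda$, a threshold $m$, and an integer $b\ge0$. Start with $A=S=\emptyset$. Answer $\perp$ on the first $b$ examples and put them in $A$.*

*On each later example $x$, compute $W_y=Z(A+(x,y),S)$ for both labels $y$. If the smaller value is at most $Z(A,S)/m$, predict the other label. Otherwise answer $\perp$. Once $k$ mistakes have been made, use the answers of the enumeration algorithm instead.*

*When the label is revealed, add the example to $A$ if it caused a mistake, and to $S$ otherwise.*

We first study the effect of one example. For $z\in S$, call $z$ *doubtful* for $(A,S)$ if

$$Z(A+\bar z,S-z)>Z(A,S-z)/m.$$

**Lemma 1** *Let $H$ have VC dimension at most $d$, and let $A,S$ be disjoint, correctly labeled parts of the list.*

*(a) There are numbers $\gamma(A,S,z)\in[0,\lambda]$, for $z\in S$, such that*

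$$Z(A,S)\le e^{\gamma(A,S,z)}Z(A,S-z)\qquad\text{and}\qquad\sum_{z\in S}\gamma(A,S,z)\le(1+\lambda)\frac{Q(A,S)}{Z(A,S)}.$$

*(b) At most $2dm\ell/\lambda$ elements of $S$ are doubtful.*

**Proof:** Fix $z$, and let $F_0=F(A+z,S-z)$ and $F_1=F(A+\bar z,S-z)$. Writing $\mathrm{wt}$ for total weight, we have

$$Z(A,S-z)=\mathrm{wt}(F_0\cup F_1),\qquad Z(A,S)=\mathrm{wt}(F_0)+\lambda\,\mathrm{wt}(F_1).$$

Put $Q_z=\lambda\,\mathrm{wt}(F_0\cap F_1)$ and $\gamma=Q_z/Z(A,S-z)\le\lambda$. Then

$$Z(A,S)\le Z(A,S-z)+Q_z=(1+\gamma)Z(A,S-z).$$

In particular $Z(A,S)\le(1+\lambda)Z(A,S-z)$, so $\gamma\le(1+\lambda)Q_z/Z(A,S)$. Since $Q_z$ is the weight of the edges of the form $(E,z)$, we have $\sum_zQ_z=Q(A,S)$. This proves (a).

For (b), draw $E\in F(A,S)$ with probability proportional to its weight. A doubtful $z$ belongs to $E$ with probability $\lambda\,\mathrm{wt}(F_1)/Z(A,S)>\lambda/(2m)$. The entropy of $E$ equals $\mathbb E|E|\ln(1/\lambda)+\ln Z(A,S)$, which is at least $\mathbb E|E|$. It is also at most $\ln|F(A,S)|\le d\ell$. So the probabilities $\Pr[z\in E]$ sum to at most $d\ell$, and (b) follows. □

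The next lemma turns these counts into bounds for the whole run. It is the reverse-martingale argument also used in [WHGS23].

**Lemma 2** *Let $z_1,\dots,z_N$, with $N\le T$, be a fixed set in uniformly random order, and let $S_i=\{z_1,\dots,z_i\}$. Let $f_i(S,z)\in[0,\beta]$ be fixed functions with $\sum_{z\in S}f_i(S,z)\le a$ whenever $|S|=i$. Then for $0<\theta\le1$ and $u>0$,*

$$\Pr\Big[\sum_i f_i(S_i,z_i)>(1+\theta)a\ell+\beta u/\theta\Big]\le e^{-u}.$$

**Proof:** Condition on $z_{i+1},\dots,z_N$. This fixes $S_i$ and all terms after the $i$-th, and leaves $z_i$ uniform in $S_i$. By convexity, the conditional expectation of $e^{\theta f_i/\beta}$ is at most

$$1+(e^\theta-1)\frac a{\beta i}\le\exp\Big(\frac{\theta(1+\theta)a}{\beta i}\Big).$$

Applying this for $i=1,2,\dots,N$ in turn gives $\mathbb E\exp(\theta\sum_if_i/\beta)\le\exp(\theta(1+\theta)a\ell/\beta)$. Now use Markov's inequality. □

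**Proposition 3** *Let $H$ have VC dimension at most $d$, and let $\lambda\le\ell^{-2}$. Suppose that $Q(A,S)\le g\,Z(A,S)$ for all disjoint parts $A,S$ of the labeled list with $b\le|A|\le b+k$. Set $m=e^5T^{g/(k+1)}$. Then Algorithm 1 never makes more than $k$ mistakes, and with probability at least $1-1/T$ its number of $\perp$'s is at most*

$$b+4dm\ell^2/\lambda+(k+1)\ell .$$

**Proof:** The mistake bound holds by construction. We may assume $g\le k+1$, since otherwise $m>T$.

The rounds with mistakes depend on the order, so we take a union bound over them. Fix a set $J\subseteq\{b+1,\dots,T\}$ of size at most $k$. Consider the process that puts the first $b$ examples and those of the rounds in $J$ into $A$, and all others into $S$. Condition on the examples in the rounds that go to $A$. The other examples are then in uniformly random order, and the value of $A$ in every round is fixed.

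In each round that adds an example $z$ to $S$, evaluate Lemma 1 just after the addition. Apply Lemma 2 twice, with $u=(k+1)\ell$.

First take $f_i=\gamma$, $\beta=\lambda$, $a=(1+\lambda)g$ and $\theta=1/\ell$. Except with probability $e^{-u}$,

$$\sum\gamma\le(1+\ell^{-1})(1+\ell^{-2})g\ell+(k+1)\le g\ln T+4(k+1)<(k+1)\ln m.\tag{1}$$

Next let $f_i$ indicate that $z$ is doubtful, with $\beta=\theta=1$ and $a=2dm\ell/\lambda$. Except with probability $e^{-u}$,

$$\#\{\text{examples that are doubtful when added}\}\le4dm\ell^2/\lambda+(k+1)\ell.\tag{2}$$

There are at most $(T+1)^k\le e^{k\ell}$ sets $J$. So with probability at least $1-2e^{-\ell}\ge1-1/T$, both bounds hold for every $J$, including the actual set of mistakes. It remains to show that then every $\perp$ after round $b$ is given on a doubtful example.

Before the $k$-th mistake this is immediate, because $\perp$ means that both values $W_y$ exceed $Z(A,S)/m$.

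For the later rounds, follow the value $Z=Z(A,S)$. It equals 1 after round $b$. Each mistake divides it by at least $m$. By (1), all other rounds up to any time multiply it by less than $m^{k+1}$ in total. Hence $Z<m$ at all times after the $k$-th mistake. If the enumeration algorithm says $\perp$, some function is correct on the whole past and wrong on the current example. Its error set on the past is empty, so the wrong label has $W_y\ge1>Z/m$. The example is again doubtful. □

**Theorem 4** *Let $H$ have VC dimension $d\ge1$, and let $k\ge0$. There is a deterministic algorithm that never makes more than $k$ mistakes and, with probability at least $1-1/T$, says $\perp$ at most $O(d\,T^{d/(k+1)}\log^4T)$ times. The implied constant is absolute.*

**Proof:** Let $F_{\le r}$ consist of the members of $F(A,S)$ of size at most $r$. It has VC dimension at most $d$, and so at most $d|F_{\le r}|$ edges. Multiply this inequality by $(1-\lambda)\lambda^r$ and sum over $r\ge0$. Since $\sum_{r\ge|E|}(1-\lambda)\lambda^r=\lambda^{|E|}$, we obtain $Q(A,S)\le d\,Z(A,S)$.

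Apply Proposition 3 with $g=d$, $b=0$ and $\lambda=\ell^{-2}$. If $k\le d\ell$, the term $(k+1)\ell$ is absorbed. If $k>d\ell$, use the budget $\lfloor d\ell\rfloor$ instead, for which $m\le e^6$. □

The algorithm needs only the at most $(T+1)^d$ labelings of the examples seen so far, and these can be maintained with a consistency test. For fixed $d$ it therefore runs in polynomial time whenever that test does.

### 2.2 A Matching Lower Bound

**Example 2** *Prefixes*

*A target in the class $P_g$ is a tuple $(u^1,\dots,u^g)$ of infinite strings of nonnegative integers. An example is a tuple $(p^1,\dots,p^g)$ of finite strings. It is positive if each $p^i$ is a prefix of $u^i$.*

The VC dimension of $P_g$ is $g$. The $g$ examples with one string equal to "0" and the others empty are shattered. Now suppose that $g+1$ examples are positive for a common target. For each $i$, select one with the longest $p^i$. Some example is not selected, and it is positive whenever the selected ones are. So the $g+1$ examples are not shattered.

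The lower bound hides $k+1$ positive examples among many negative ones. As in lower bounds for apple tasting [HLL00], we compare the real run with a run in which the hidden positives are labeled negative.

**Theorem 5** *For fixed $g\ge1$ and $k\ge0$, we have $I_{P_g}(k,T)=\Omega\big(T^{\min\{1,\,g/(k+1)\}}\big)$.*

**Proof:** Let $r=k+1$. By ignoring strings we may assume $g\le r$. Put $q=\lfloor(T/3)^{1/r}/(10r)\rfloor$. Choose the first $r$ digits of each target string independently and uniformly from $\{0,\dots,q-1\}$. No other digits will matter.

We divide these $gr$ positions into groups. Let $s=r\bmod g$. List the first $s$ positions of string 1, then those of string 2, and so on. Then list the remaining positions of string 1, those of string 2, and so on. Cut the list into consecutive groups $D_1,\dots,D_r$ of size $g$.

Let $\bar D_j$ consist of $D_j$ and all positions that precede one of its members in the same string. Then $\bar D_j\subseteq D_1\cup\dots\cup D_j$. Also $|\bar D_j|\le r$. Indeed, for $j\le s$ only the string in which $D_j$ starts can add positions, so $|\bar D_j|\le g+s\le r$. For $j>s$ the group lies inside one string.

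Let $X_j$ be the set of examples that specify exactly the positions $\bar D_j$, using digits below $q$. These sets are disjoint, and each has size at most $q^r$. Exactly one example $e_j\in X_j$ is positive. The digits in $D_1,\dots,D_{j-1}$ determine $e_1,\dots,e_{j-1}$, and leave $e_j$ uniform over $q^g$ possibilities.

Give each example of $X_j$ probability $(10r)^{-j}q^{-r}$. Put the remaining probability on the tuple of empty strings. Then $e_r$ appears within $T$ rounds except with probability $e^{-3}<0.05$. Also, $e_{j+1}$ appears before $e_j$ with probability at most $1/(10r)$. So with probability at least $0.85$, all of $e_1,\dots,e_r$ appear, and their first appearances are in this order.

Define the $j$-th *muted run* to use the same examples and coins as the real run, but with all of $X_j\cup\dots\cup X_r$ labeled negative. Let $\beta=\lfloor q^g/(10r)\rfloor$. Consider the rounds of this run in which the example lies in $X_j$ and the answer is not $-$. Let $B_j$ contain the examples of the first $\beta$ such rounds. The set $B_j$ depends on the target only through $D_1,\dots,D_{j-1}$, so $\Pr[e_j\in B_j]\le1/(10r)$.

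Thus, with probability at least $3/4$, the $e_j$ appear in order and $e_j\notin B_j$ for all $j$. In that case the real run agrees with the $j$-th muted run up to and including its first answer on $e_j$. If this answer is $-$ for every $j$, the algorithm makes $k+1$ mistakes. Otherwise, for some $j$, it has already answered $+$ or $\perp$ on $\beta$ negative examples. It then makes more than $k$ mistakes or says $\perp$ at least $\beta-k=\Omega(T^{g/r})$ times. By averaging, the same holds with probability at least $3/4$ for some fixed target. □

## 3 Linear Separators without a Margin

Let $L_d$ be the class of functions on $\mathbb R^d$ that label $x$ positive when $w\cdot(x,1)>0$, where $w\in\mathbb R^{d+1}$. Its VC dimension is $d+1$, so Theorem 4 gives the exponent $(d+1)/(k+1)$. Algorithm 1 in fact achieves less than half of this.

### 3.1 The Exact Exponent

Examples are in *general position* if every $d+1$ of them are affinely independent. The next lemma adapts Seidel's proof of the asymptotic upper bound theorem [Sei95] to the weighted cells of an arrangement.

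**Lemma 6** *Let $H=L_d$. If $A,S$ are disjoint, $A\cup S$ is in general position, and $|A|\ge d+1$, then*

$$Q(A,S)\le\big(\lfloor d/2\rfloor+\lambda d\,2^{|A|+1}\big)Z(A,S).$$

**Proof:** For $z=(x,y)$, let $a_z(w)=y\,w\cdot(x,1)$. Any labeling of finitely many points by $L_d$ is produced by some $w$ with all $a_z(w)\ne0$. So $E\in F(A,S)$ exactly when some $w$ has $a_z(w)<0$ on $E$ and $a_z(w)>0$ on the rest of $A\cup S$.

Fix $d+1$ members of $A$, and scale $w$ so that their values $a_z(w)$ sum to 1. This places $w$ in a simplex in a $d$-dimensional affine space $\Pi$ that avoids the origin. Each $E\in F(A,S)$ corresponds to an open cell in $\Pi$, whose closure is a bounded polytope $C_E$.

By general position, at most $d$ of the functions $a_z$ vanish at a point of $\Pi$. Call the point a *vertex* if exactly $d$ do. These $d$ functions are linearly independent, so their only common zero in $\Pi$ is that vertex. They therefore form affine coordinates on $\Pi$.

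Choose a linear function $\varphi$ that takes distinct values at the vertices. Let $v(E)$ be its unique minimizer on $C_E$. Let $R(E)\subseteq S$ and $N(E)\subseteq A$ be the examples whose functions vanish at $v(E)$, so that $|R(E)|+|N(E)|=d$.

We claim that every edge $(E,z)$ has $z\in R(E)$ or $z\in R(E-z)$. Otherwise both $v(E)$ and $v(E-z)$ would be local minimizers of $\varphi$ on the convex set $C_E\cup C_{E-z}$. They would then have the same value of $\varphi$. But they lie strictly on opposite sides of $a_z=0$, so they are distinct vertices, a contradiction.

Put $\alpha(E)=|R(E)\cap E|$. Charge the edge $(E,z)$ to $E$ in the first case and to $E-z$ in the second. This gives

$$Q(A,S)\le\sum_{E\in F(A,S)}\lambda^{|E|}\big(\alpha(E)+\lambda d\big).\tag{3}$$

Call $E$ *heavy* if $\alpha(E)>d/2$. For heavy $E$, let $E'=E\,\triangle\,R(E)$. All sign patterns of the $d$ vanishing functions occur near $v(E)$, while the other functions keep their signs there. So $E'\in F(A,S)$. Moreover,

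$$|E'|=|E|+|R(E)|-2\alpha(E)\le|E|-1.$$

The pair $(E',N(E))$ determines $E$. To see this, use the vanishing functions as coordinates $t_z$, with signs chosen so that $t_z\ge0$ on $C_E$. Since $v(E)$ is the unique minimizer, $\varphi=\varphi(v(E))+\sum c_zt_z$ with every $c_z>0$. Consider the face of $C_{E'}$ on which the functions of $N(E)$ vanish. It contains $v(E)$, and all $t_z\le0$ on it. Hence $v(E)$ is the unique *maximizer* of $\varphi$ on this face. From $v(E)$ we recover $R(E)$, and then $E$.

There are at most $2^{|A|}$ choices of $N(E)$, so the heavy sets have total weight at most $\lambda2^{|A|}Z(A,S)$. In (3), use $\alpha(E)\le d$ for heavy sets and $\alpha(E)\le\lfloor d/2\rfloor$ for the others. □

**Theorem 7** *Fix $d\ge2$ and $k\ge0$, and let $\kappa=\min\{1,\lfloor d/2\rfloor/(k+1)\}$. Then*

$$\Omega(T^{\kappa})\le I_{L_d}(k,T)\le O(T^{\kappa}\log^4T),$$

*with constants depending on $d$ and $k$. The upper bound holds with probability at least $1-1/T$, for an algorithm that never makes more than $k$ mistakes.*

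**Proof:** *Upper bound.* Suppose first that the list is in general position. Take $b=d+1$ and $\lambda=1/(d\,2^{d+k+2}\ell^2)$. By Lemma 6, Proposition 3 applies with VC dimension $d+1$ and $g=\lfloor d/2\rfloor+\ell^{-2}$. Since $T^{\ell^{-2}}\le e$, the bound follows.

For an arbitrary list, the algorithm draws an independent Gaussian vector $\xi$ for each example $x$. It computes the families $F$ for the points $x+\eta\xi$ in the limit $\eta\to0^+$. This limit exists, because the set of $\eta$ for which a given labeling is separable is a finite union of intervals and points.

Regard the vectors $\xi$ as attached to the list entries, and condition on them. The order is still uniform. Almost surely, the determinant that tests $d+1$ perturbed points for affine independence is a nonzero polynomial in $\eta$, since its coefficient of $\eta^d$ is the same determinant for the $\xi$'s. Also, the true labels are strictly separable, so they remain separable for small $\eta$. The run therefore coincides with the run for one sufficiently small $\eta>0$, on a separable list in general position.

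*Lower bound.* Let $g=\lfloor d/2\rfloor$. We embed the instances of Theorem 5 in $\mathbb R^{2g}$. Let $K=4gq+1$. For a string $p$ with digits below $q$, put $\vartheta(p)=\sum_jp_jK^{-j}$. Truncate the target strings to length $k+1$, and define

$$\psi_p(u)=K^{2|p|}\big(\vartheta(u)-\vartheta(p)\big)^2.$$

If $p$ is a prefix of $u$, then $\psi_p(u)\le1/(4g)^2$. Otherwise the first differing digit gives $\psi_p(u)\ge(3/4)^2$. So an example is positive exactly when $f=\frac14-\sum_i\psi_{p^i}(u^i)$ is positive.

Expanding the squares makes $f$ an affine function of $w=(\vartheta(u^i),\vartheta(u^i)^2)_{i\le g}\in\mathbb R^{2g}$. For every example, this function is negative at $w_0=(0,1,\dots,0,1)$. Hence

$$f(w)=|f(w_0)|\,\big(x\cdot(w-w_0)-1\big)$$

for a vector $x\in\mathbb R^{2g}$ that depends only on the example. Map the example to $x$, and the target to the separator $x\cdot(w-w_0)>1$. The labels are preserved, so Theorem 5 applies. □

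### 3.2 Polynomial-Time Learners

The running time of Algorithm 1 is exponential in $d$. The following algorithm is efficient, but it makes the crudest possible use of $\perp$.

**Algorithm 2** *Wait, then Predict*

*Answer $\perp$ on the first $I\ge1$ examples. Afterwards, predict with the shortest $w\in\mathbb R^{d+1}$ that satisfies $y\,w\cdot(x,1)\ge1$ on all past labeled examples $(x,y)$.*

**Proposition 8** *Algorithm 2 makes at most $(d+1)\ln(T/I)$ mistakes in expectation.*

**Proof:** This is the leave-one-out argument of [VC74]. By the optimality conditions and Carathéodory's theorem, the solution for the first $t$ examples is determined by at most $d+1$ of them. A mistake in round $t$ requires one of these to come last. This has probability at most $(d+1)/t$. Sum over $t>I$. □

We show that no efficient algorithm does much better.

**Assumption (subexponential LWE).** *There are a constant $\delta\in(0,1)$ and efficiently samplable distributions $\chi_n$ on the integers in $[-n^2,n^2]$ such that the following holds for all large $n$. Let $q=2^{\lceil n^\delta\rceil}$ and $s\sim\chi_n^n$. Consider independent samples $(a,\ a\cdot s+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^n$ and $e\sim\chi_n$. No circuit of size $2^{n^\delta}$ distinguishes these from uniform samples with advantage $2^{-n^\delta}$.*

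With $\chi_n$ a truncated discrete Gaussian, this is Regev's assumption [Reg09] with subexponential modulus and security, in the short-secret form of [ACPS09].

The idea is to store many independent secrets in successive digits of the same two coordinates of $w^*$. Each secret will cost the learner one mistake. An example that tests a late digit must cancel the earlier digits, and this would reveal them. So we encrypt the cancelling term, and store the key in other coordinates of $w^*$.

A linear separator cannot reduce modulo $q$, so each example guesses the required multiple of $q$. A quadratic term makes the label negative when the guess is wrong. Quadratic lifts of lattice decryption appear in [KS09], and hyperplanes hidden by LWE appear in [BRST21].

**Setting:** Let $T$ be large and $I\ge1$. Suppose that $d$ and $T/(dI)$ are both at least $(\ln T)^C$, where $C$ is a large constant depending on $\delta$. Put

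$$n=\lceil(\ln T)^{3/\delta}\rceil,\qquad G=(n+1)^3,\qquad R=100G,\qquad p=\frac1{2n^3+3},$$

$$m=100(I+1),\qquad K=10m^2+1,\qquad \Delta=10n^2,\qquad N=\lfloor d/(3G)\rfloor .$$

Let $q$ be as in the assumption, and let $L$ be the largest integer with $R^L\le pT/(5dm)$. The numbers $R$ and $1/p$ are bounded by a fixed power of $\ln T$. So for large enough $C$,

$$NG\ge d/6,\qquad L=\Omega\Big(\frac{\ln(T/dI)}{\ln\ln T}\Big),\qquad 1\le L\le\ln T.\tag{4}$$

Also $\Delta K^L+n^2=e^{O(\ln^2T)}=q^{o(1)}$.

*The target.* There are $N$ *blocks*, each with $G$ *columns* and $L$ *levels*. For each column $c$ and level $j$, draw an independent secret $u_{c,j}$ uniformly from $\{1,\dots,m\}$. Column $c$ contributes two coordinates to $w^*$:

$$U_c=\sum_{j=1}^LK^{-j}u_{c,j},\qquad V_c=\sum_{j=1}^LK^{-j}u_{c,j}^2 .$$

For each block and level, draw an independent key $s\sim\chi_n^n$, and include the $(n+1)^2$ entries of $(1,s)\otimes(1,s)$ in $w^*$. A block uses at most $3G$ coordinates, so we may pad $w^*$ to lie in $\mathbb R^d$. A point $x$ is positive if $w^*\cdot x>0$.

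For $i\in\{1,\dots,m\}$, define the integer

$$\mu(c,j,i)=\sum_{j'<j}K^{j-j'}\big(u_{c,j'}^2-2i\,u_{c,j'}\big).$$

Since $|u^2-2iu|\le m^2$ for $u,i\in\{1,\dots,m\}$, we have $|\mu|\le K^L$ and

$$K^j(V_c-2iU_c)+i^2=\mu(c,j,i)+(u_{c,j}-i)^2+\tau,\qquad|\tau|\le\tfrac1{10}.\tag{5}$$

*The examples.* Choose level $j$ with probability $R^{-j}$. With the remaining probability, output the zero vector. Given $j$, choose a column $c$ and an index $i$ uniformly. We call $(c,j)$ the *type* of the example. Let $s$ be the level-$j$ key of the block containing $c$.

Draw $a$ uniformly from $\{0,\dots,q-1\}^n$ and $e\sim\chi_n$. Draw a *guess* $z$ uniformly from the integers with $|z|\le n^3+1$. Set

$$b=\big(a\cdot s+e+\Delta\mu(c,j,i)\big)\bmod q,\qquad Y=b-a\cdot s+qz,$$

$$f=K^j(V_c-2iU_c)+i^2-\frac Y\Delta+\frac{4Y^2}q-\frac12 .$$

For fixed $(c,j,i,a,b,z)$, the quantity $f$ is linear in $U_c,V_c$ and quadratic in $s$. It is therefore a linear form in $w^*$. The example is the coefficient vector $x$ of $-f$, so that $w^*\cdot x=-f$. This vector is computed from $(c,j,i,a,b,z)$ alone, and its entries are rationals with $(\ln T)^{O(1)}$ bits.

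Call the guess *right* if $z=z^*$, where $z^*=\lfloor(a\cdot s+e+\Delta\mu)/q\rfloor$. Since $|z^*|\le n^3+1$, this has probability exactly $p$, whatever the other choices are.

**Lemma 9** *An example of type $(c,j)$ is positive if and only if its guess is right and $i=u_{c,j}$.*

**Proof:** We have $Y=\Delta\mu+e+q(z-z^*)$.

If the guess is right, then $|Y|=q^{o(1)}$, so $4Y^2/q\le1/10$. Also $|e|/\Delta\le1/10$. By (5), $f$ is within $3/10$ of $(u_{c,j}-i)^2-\frac12$. So $f<0$ exactly when $i=u_{c,j}$.

If the guess is wrong, then $|Y|\ge q/2$, so $4Y^2/q-Y/\Delta\ge|Y|$. Hence $f\ge q/2-K^L-1>0$. □

**Lemma 10** *Fix a learner with running time $T^{O(1)}$, and let $T$ be large. For each type $(c,j)$, with probability at least $0.95$ the learner says $\perp$ more than $I$ times in total or makes a mistake on an example of that type.*

**Proof:** Call a type *deeper* if it lies in the block of $c$ and has level greater than $j$. By Lemma 9, in each round a positive example of a given type at level $j'$ appears with probability

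$$\rho_{j'}=\frac{R^{-j'}p}{NGm}\ge\frac5T,$$

whatever the target is. So a positive example of type $(c,j)$ appears, except with probability $e^{-5}$. A positive example of a deeper type comes before it with probability at most $G\sum_{j'>j}\rho_{j'}/\rho_j\le1/99$.

Define the *muted run* to use the same examples and coins as the real run, but with all examples of type $(c,j)$ or of a deeper type labeled negative. Consider its rounds of type $(c,j)$ in which the answer is not $-$. Let $B$ contain the indices $i$ of the first $I+1$ such rounds. We claim that

$$\Pr[u_{c,j}\in B]\le\tfrac1{100}+o(1).\tag{6}$$

To prove this, take the levels $j'>j$ of the block one at a time. Replace $b$ by an independent uniform residue in every example of that level and block. Each replacement changes $\Pr[u_{c,j}\in B]$ by $O(2^{-n^\delta})$.

Indeed, a distinguisher can draw all the secrets, and all keys except the one for this level and block. It builds the examples for that key from its challenge samples by adding $\Delta\mu$, and it labels them negative, as the muted run does. By Lemma 9, it needs the missing key for no other example or label. It then runs the learner and tests whether $u_{c,j}\in B$. LWE samples give the experiment before the replacement, and uniform samples give the one after it. The distinguisher has size $T^{O(1)}\le2^{n^\delta}$, so the assumption applies.

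After all replacements, the muted run is independent of $u_{c,j}$. This secret enters $\mu(c',j',i)$ only when $c'=c$ and $j'>j$, and those values are no longer used. By Lemma 9, the only other thing it affects is the labels of type $(c,j)$, which are muted. So the probability is now at most $(I+1)/m=1/100$. Since $L2^{-n^\delta}=o(1)$, this proves (6).

Therefore, with probability at least $0.95$, a positive example of type $(c,j)$ appears before any positive example of a deeper type, and $u_{c,j}\notin B$. The real and muted runs then agree up to and including the answer on the first such example. If this answer is $-$, it is a mistake. If not, then since $u_{c,j}\notin B$, the learner has already answered $+$ or $\perp$ on $I+1$ negative examples of this type. Either all these answers are $\perp$, or one of them is a mistake. □

**Theorem 11** *Under subexponential LWE there are constants $C,c_0>0$ with the following property. Fix a learner for linear separators with running time polynomial in $d$, $T$ and the bit length of the examples. Let $T$ be large and $I\ge1$, with $d\ge(\ln T)^C$ and $T/(dI)\ge(\ln T)^C$. Then there are a distribution on $\mathbb R^d$ and a target for which, on $T$ i.i.d. examples, with probability at least $0.9$ the learner says $\perp$ more than $I$ times or makes at least*

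$$c_0\,d\,\frac{\ln(T/dI)}{\ln\ln T}$$

*mistakes.*

**Proof:** Since $d\le T$, the running time is $T^{O(1)}$. By Lemma 10 and Markov's inequality, with probability at least $0.9$ the event of that lemma holds for at least half of the $NGL$ types. If the learner says $\perp$ at most $I$ times, it then makes at least $NGL/2$ mistakes. Apply (4), and fix the secrets and keys by averaging. □

For instance, let $(\ln T)^C\le d\le T^{1/5}$ and $I=\lfloor\sqrt T\rfloor$. By Theorem 4, $4d+3$ mistakes suffice for large $T$. An efficient learner needs $\Omega(d\log T/\log\log T)$, which is $d^{1+\Omega(1)}$ at the low end of this range.

The gap carries over to predictors that assign a probability to each label and lose $\ln(1/\pi)$ when the true label received probability $\pi$. Without a time limit, total loss $O(d\log T)$ is achievable [WS26].

**Corollary 12** *Assume subexponential LWE, and let $(\ln T)^C\le d\le T^{1/5}$. Suppose that a polynomial-time predictor has total logarithmic loss at most $\Lambda$ with probability at least $1/2$, for every distribution and every target in $L_d$. Then $\Lambda=\Omega(d\log^2T/\log\log T)$.*

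**Proof:** We may assume $\Lambda\le d\ln^2T$. Predict a label if it receives probability at least $1-T^{-1/4}$, and otherwise say $\perp$. Each $\perp$ incurs loss at least $T^{-1/4}$, and each mistake incurs loss at least $\frac14\ln T$. So with probability at least $1/2$ there are at most $T^{1/4}\Lambda\le\sqrt T$ don't-knows and at most $4\Lambda/\ln T$ mistakes. Compare with Theorem 11. □

## 4 Conclusion

For randomly ordered examples, the bound of [SZB10] holds for every VC class with $T^d$ in place of $|H|$, up to logarithmic factors, although the learner does not know the examples in advance. For linear separators the correct replacement is $T^{\lfloor d/2\rfloor}$. Both exponents are optimal for every fixed mistake budget.

In high dimension, and under subexponential LWE, an efficient learner without a margin gains little by choosing when to say "I don't know". We have not closed the $\log^4T$ gaps in Theorems 4 and 7. We also do not know whether the factor $\log\log T$ in Theorem 11 reflects a real saving available to efficient learners.
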